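# A SHORT PROOF OF WEAK CONVERGENCE OF THE SUBGRADIENT EXTRAGRADIENT METHOD WITH BACKTRACKING

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Denisov, Semenov, and Chabak proved that the subgradient extragradient method with backtracking converges weakly for a solvable variational inequality on a closed convex subset of a Hilbert space, provided that the operator is monotone and is bounded and uniformly continuous on bounded sets. We give a short, self-contained proof under the same assumptions. It rests on one observation: on a bounded set, a single step size passes the backtracking test at all points whose residual is at least a given positive number. The proof needs no lemma comparing projections with different step sizes, no analysis of rejected trial points, and no separate treatment of steps that tend to zero. It also covers the variant of the method with a fixed-point constraint.*

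**Keywords:** *variational inequality, monotone operator, uniform continuity, subgradient extragradient method, backtracking, weak convergence.*

## INTRODUCTION

Korpelevich's extragradient method [1] is a basic tool for monotone variational inequalities. Its subgradient version [2, 3] replaces the second projection onto the feasible set by a projection onto a half-space. When the operator has no known Lipschitz constant, the step can be found by backtracking, as in the work of Khobotov [4] and Tseng [5]. Denisov, Semenov, and Chabak [6] combined these two devices. They proved weak convergence for solvable problems whose monotone operator is bounded and uniformly continuous on bounded sets.

The difficulty in this setting is that the steps need not be bounded away from zero. The proof in [6] deals with it as follows:

- a comparison lemma describes how the projection residual varies with the step;
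- an argument by contradiction, with its own passage to the limit, shows that backtracking terminates;
- weak cluster points are identified in two cases, according to whether the steps tend to zero. In the vanishing case, the comparison lemma controls an auxiliary sequence of rejected trial points.

The closest later proofs known to us concern splitting methods for more general monotone inclusions. They are due to Briceño-Arias and Davis [7, Lemma 2.2 and Theorem 2.3] and to Muñoz García and Roldán [8, Lemma 2.1 and Theorem 4.5]. Both retain the comparison lemma, a separate termination argument, the two cases, and the rejected points.

Here this scheme is replaced by one direct estimate (Lemma 3) and one passage to the limit (Lemma 2). We define the residual as an infimum over all step sizes up to the initial one. On a bounded set, one fixed step is then admissible wherever the residual is at least $\varepsilon$. This shows both that backtracking terminates and that the residual tends to zero along the whole sequence of iterates.

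The individual tools are known. Uniform continuity is Lipschitz continuity up to an arbitrarily small error, as observed by Vanderbei [9], and a similar idea underlies Nesterov's universal methods [10]. Wang, Liu, and Yang [11] applied this fact to Tseng's method with a step rule that has no line search, while still treating vanishing steps as a separate case. Bounding steps from below away from solutions is a classical principle in the analysis of descent methods [12]. We also use the arguments of Opial [13] and Minty [14] and the Fejér inequality of [2, 3, 6], all of which are proved below. Our contribution is the shorter route from these tools to the theorem.

## PROBLEM STATEMENT

Let $H$ be a real Hilbert space with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. We write $VI(A,C)$ for the solution set of the problem

$$\text{find } x\in C \text{ such that } (Ax,v-x)\ge 0\quad\forall v\in C. \tag{1}$$

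The standing assumptions are those of [6]:

- $C\subseteq H$ is closed and convex;
- $A:H\to H$ is monotone, and on each bounded set it is bounded and uniformly continuous;
- $VI(A,C)\ne\varnothing$.

**Auxiliary Information.** We take for granted only elementary facts about Hilbert spaces. Every bounded sequence has a weak cluster point, that is, a weak limit of a subsequence. Weakly convergent sequences are bounded. A nonempty closed convex set $K$ is weakly closed, and the metric projection $P_K$ is nonexpansive and characterized by

$$y=P_Kx\iff y\in K\ \text{ and }\ (x-y,v-y)\le 0\quad\forall v\in K. \tag{2}$$

**LEMMA 1** (Opial). Let $Z\subseteq H$ be nonempty. Suppose that $\|x_n-z\|$ converges for each $z\in Z$ and that all weak cluster points of $(x_n)$ lie in $Z$. Then $(x_n)$ converges weakly to a point of $Z$.

**Proof.** The sequence is bounded, so it suffices to show that any two weak cluster points $p,q$ coincide. The numbers

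$$2(x_n,p-q)=\|x_n-q\|^2-\|x_n-p\|^2+\|p\|^2-\|q\|^2$$

converge. Hence $(p,p-q)=(q,p-q)$, that is, $p=q$. ■

For $t>0$ put $G_tx=P_C(x-tAx)$. By (2), $G_tx=x$ if and only if $x\in VI(A,C)$. Fix $\sigma>0$ and define the *residual*

$$\rho(x)=\inf_{0<t\le\sigma}\frac{\|x-G_tx\|}{t}. \tag{3}$$

**LEMMA 2.** If $u_k\to p$ weakly and $\rho(u_k)\to0$, then $p\in VI(A,C)$.

**Proof.** By (3), there are $t_k\in(0,\sigma]$ and $w_k=G_{t_k}u_k\in C$ such that $e_k=(u_k-w_k)/t_k\to0$ in norm. Then $\|u_k-w_k\|\to0$, so $p\in C$. For $v\in C$, (2) gives $(Au_k,w_k-v)\le(e_k,w_k-v)$. Since $A$ is monotone and the sequences $(Au_k)$ and $(w_k)$ are bounded,

$$(Av,u_k-v)\le(Au_k,u_k-v)\le(Au_k,u_k-w_k)+(e_k,w_k-v)\to0.$$

Thus $(Av,v-p)\ge0$ for all $v\in C$. Following Minty, replace $v$ by $p+\alpha(v-p)$ with $0<\alpha\le1$, divide by $\alpha$, and let $\alpha\to0$. This gives $(Ap,v-p)\ge0$. ■

## SUBGRADIENT EXTRAGRADIENT ALGORITHM WITH BACKTRACKING

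Fix $\tau,\theta\in(0,1)$. The numbers $\sigma,\sigma\tau,\sigma\tau^2,\dots$ are the *trial steps*. A step $t$ is *admissible at* $x$ if

$$t\,\|Ax-AG_tx\|\le\theta\,\|x-G_tx\|. \tag{4}$$

In these terms, the method of [6] reads as follows.

**Algorithm 1**

**Initialization.** Choose any $x_0\in H$.

**Iteration Step.** Let $\lambda_n$ be the largest trial step admissible at $x_n$. Put

$$\begin{aligned}
y_n&=P_C(x_n-\lambda_nAx_n),\\
T_n&=\{v\in H:\ (x_n-\lambda_nAx_n-y_n,\,v-y_n)\le0\},\\
z_n&=P_{T_n}(x_n-\lambda_nAy_n),
\end{aligned}\tag{5}$$

and set $x_{n+1}=z_n$.

**Remark 1.** In [6] the algorithm stops if $y_n=x_n$. In that event $x_n$ solves (1), and (2) gives $z_n=x_n$. Omitting the stopping test therefore just continues a finite run by a constant sequence.

The next lemma is the core of the proof.

**LEMMA 3.** For every bounded set $B\subseteq H$ and every $\varepsilon>0$, there is a trial step $s$ that is admissible at all $x\in B$ with $\rho(x)\ge\varepsilon$.

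**Proof.** Since $A(B)$ is bounded and $P_C$ is nonexpansive, all points $x$ and $G_tx$ with $x\in B$ and $0<t\le\sigma$ lie in one ball $D$. Choose $M,\eta>0$ such that, for $u,v\in D$, the norm $\|Au-Av\|$ is always at most $M$, and is at most $\theta\varepsilon$ when $\|u-v\|\le\eta$. With $L=M/\eta$, this gives

$$\|Au-Av\|\le\max\{\theta\varepsilon,\ L\|u-v\|\}\quad\forall u,v\in D. \tag{6}$$

Take a trial step $s\le\theta/L$. If $x\in B$ and $\rho(x)\ge\varepsilon$, then $s\varepsilon\le\|x-G_sx\|$ by (3). Hence

$$s\,\|Ax-AG_sx\|\le\max\{\theta s\varepsilon,\ sL\|x-G_sx\|\}\le\theta\,\|x-G_sx\|.\qquad ■$$

In particular, **backtracking terminates at every $x\in H$.** If $\rho(x)>0$, apply Lemma 3 with $B=\{x\}$ and $\varepsilon=\rho(x)$. If $\rho(x)=0$, then Lemma 2 with $u_k=x$ shows that $x$ solves (1), so both sides of (4) vanish.

## WEAK CONVERGENCE OF ALGORITHM 1

We begin with the usual Fejér inequality for the subgradient extragradient step.

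**LEMMA 4.** Let $\lambda_n$ be admissible at $x_n\in H$, and let $y_n,z_n$ be given by (5). Then, for every $z\in VI(A,C)$,

$$\|z_n-z\|^2\le\|x_n-z\|^2-(1-\theta)\big(\|x_n-y_n\|^2+\|z_n-y_n\|^2\big). \tag{7}$$

**Proof.** By (2), $C\subseteq T_n$. We have

$$\begin{aligned}
(x_n-\lambda_nAy_n-z_n,\ z-z_n)&\le0 &&\text{by (2), since } z\in T_n,\\
(x_n-\lambda_nAx_n-y_n,\ z_n-y_n)&\le0 &&\text{since } z_n\in T_n,\\
\lambda_n(Ay_n,\ z-y_n)&\le0 &&\text{by monotonicity and (1)}.
\end{aligned}$$

The sum of these three inequalities is

$$(x_n-z_n,z-z_n)+(x_n-y_n,z_n-y_n)\le\lambda_n(Ax_n-Ay_n,z_n-y_n).$$

Twice the left side equals

$$\|z_n-z\|^2-\|x_n-z\|^2+\|x_n-y_n\|^2+\|z_n-y_n\|^2.$$

By (4), twice the right side is at most $2\theta\|x_n-y_n\|\,\|z_n-y_n\|\le\theta\big(\|x_n-y_n\|^2+\|z_n-y_n\|^2\big)$. ■

We can now prove the main result of [6].

**THEOREM 1** [6, Theorem 1]. Under the standing assumptions, Algorithm 1 is well defined, and $(x_n)$ and $(y_n)$ have a common weak limit in $VI(A,C)$.

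**Proof.** We have already seen that each $\lambda_n$ exists. Since $x_{n+1}=z_n$, inequality (7) shows that $\|x_n-z\|$ is nonincreasing, and hence convergent, for every $z\in VI(A,C)$. Thus $(x_n)$ is bounded and, by (7) again, $\|x_n-y_n\|\to0$.

Given $\varepsilon>0$, take $s$ from Lemma 3 with $B=\{x_n:n\ge0\}$. Whenever $\rho(x_n)\ge\varepsilon$, the step $s$ is admissible at $x_n$, so $\lambda_n\ge s$. Also, $\rho(x_n)\le\|x_n-y_n\|/\lambda_n$ by (3). Therefore

$$\rho(x_n)\le\max\Big\{\varepsilon,\ \frac{\|x_n-y_n\|}{s}\Big\}\quad\text{for all } n. \tag{8}$$

As $\varepsilon$ is arbitrary, $\rho(x_n)\to0$. By Lemma 2, every weak cluster point of $(x_n)$ solves (1). By Lemma 1, $(x_n)$ converges weakly to a solution, and $(y_n)$ has the same weak limit because $\|x_n-y_n\|\to0$. ■

**Remark 2.** The comparison lemma [6, Lemma 2] implies that the infimum in (3) is attained at $t=\sigma$, so $\rho$ is the familiar projection residual. We never use this fact. Lemma 2 works with whichever steps nearly attain the infimum, while Lemma 3 and (8) use only that an infimum is a lower bound.

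**Remark 3.** The proof also gives a count. Each index with $\rho(x_n)\ge\varepsilon$ satisfies $\|x_n-y_n\|\ge s\varepsilon$. Summing (7), we find that the number of such indices is at most

$$\frac{\|x_0-z\|^2}{(1-\theta)s^2\varepsilon^2},\qquad z\in VI(A,C).$$

Here one can take $s\ge\min\{\sigma,\tau\theta/L\}$, where $L$ is the constant in (6) for this $\varepsilon$ and $B=\{x_n:n\ge0\}$.

## VARIANT OF ALGORITHM 1 WITH A PRIORI INFORMATION

The same lemmas give the second theorem of [6], in which the solution must also lie in the fixed-point set $F(S)$ of an operator $S:H\to H$. In addition to the standing assumptions, suppose that:

- $Z=VI(A,C)\cap F(S)\ne\varnothing$;
- $S$ is quasi-nonexpansive, that is, $\|Sx-z\|\le\|x-z\|$ for all $x\in H$ and $z\in F(S)$;
- $I-S$ is demiclosed at zero, that is, $p\in F(S)$ whenever $u_k\to p$ weakly and $\|u_k-Su_k\|\to0$.

**Algorithm 2**

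**Initialization.** Choose $x_0\in H$ and numbers $\delta_n\in[a,b]$, where $0<a\le b<1$.

**Iteration Step.** Obtain $\lambda_n,y_n,z_n$ from $x_n$ as in Algorithm 1, and set $x_{n+1}=\delta_nx_n+(1-\delta_n)Sz_n$.

**THEOREM 2** [6, Theorem 2]. Under the standing assumptions and the three conditions above, the sequences $(x_n)$, $(y_n)$, and $(z_n)$ of Algorithm 2 have a common weak limit in $Z$.

**Proof.** For $z\in Z$, quasi-nonexpansiveness and (7) give

$$\begin{aligned}
\|x_{n+1}-z\|^2&=\delta_n\|x_n-z\|^2+(1-\delta_n)\|Sz_n-z\|^2-\delta_n(1-\delta_n)\|x_n-Sz_n\|^2\\
&\le\|x_n-z\|^2-(1-b)(1-\theta)\big(\|x_n-y_n\|^2+\|z_n-y_n\|^2\big)-a(1-b)\|x_n-Sz_n\|^2.
\end{aligned}$$

Hence $\|x_n-z\|$ converges, and the pairwise distances between $x_n$, $y_n$, $z_n$, and $Sz_n$ tend to zero.

The derivation of (8) used only the step rule and the boundedness of $(x_n)$, so again $\rho(x_n)\to0$. By Lemma 2, each weak cluster point of $(x_n)$ lies in $VI(A,C)$. It is also a weak cluster point of $(z_n)$, so it lies in $F(S)$ by demiclosedness. Lemma 1 completes the proof. ■

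**Remark 4.** Let $f\in H$, take $C=H$, and replace $A$ by $x\mapsto Ax-f$. Then $T_n=H$, and (4) becomes

$$\|A(x-t(Ax-f))-Ax\|\le\theta\|Ax-f\|.$$

Theorem 2 gives weak convergence to a point of $A^{-1}f\cap F(S)$ whenever this set is nonempty. This is [6, Theorem 3], read as the special case of Theorem 2 that it is stated to be. The printed version has $\|Ax_n\|$ in place of $\|Ax_n-f\|$ in the step test, and $VI(A,C)$ in place of $A^{-1}f$ in the hypothesis. We take both to be misprints.

## CONCLUSIONS

We have reproved the weak convergence theorems of [6] under their original assumptions. The absence of a Lipschitz constant is handled entirely by Lemma 3: on a bounded set, backtracking can return a very small step only where the residual is already small. With this fact, one limit argument serves both to justify the step rule and to identify the weak cluster points, whatever the asymptotic behavior of the steps.
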